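# Hölder exponent 1/3 is the exact threshold for selecting the graph of a Gaussian time series by CVLL with a cross-validated bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-validated log likelihood (CVLL) criterion of Matsuda, Yajima and Tong selects among constraints on the spectral density matrix of a multivariate time series. Its consistency was proved for twice differentiable spectra and a deterministic bandwidth, whereas in practice the criterion also chooses the bandwidth. We find exactly how much smoothness this automatic procedure needs. The series is Gaussian, of fixed dimension, with positive definite spectrum. The window is unimodal, smooth on either side of its mode and zero at its ends. The bandwidth ranges over $[n^\gamma,n^\beta]$, where $0<\gamma\le 2/5$ and $4/5<\beta<1$.

If the spectrum is Hölder continuous with exponent $1/3$, the true partial correlation graph is selected with probability tending to one. Conversely, take any graph that is not a disjoint union of complete graphs, and any concave modulus of continuity that is not $O(t^{1/3})$. We construct a fixed process with that graph and modulus for which, with probability tending to one along a subsequence, the procedure fills in every missing edge within each connected component. For disjoint unions of complete graphs, any positive Hölder exponent suffices.

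*Keywords:* bandwidth selection; consistency; cross-validation; graphical model; Hölder continuity; spectral density matrix

## 1. Introduction

Let $\{X_t\}$ be a stationary Gaussian series with $r$ components and spectral density matrix (sdm) $f(\lambda)$. Many hypotheses about the components restrict the value of $f$ at each frequency and leave its dependence on frequency free. The leading example is the partial correlation graph of Dahlhaus (2000), in which two vertices $a\ne b$ are joined unless the $(a,b)$ element of $f(\lambda)^{-1}$ vanishes identically.

Matsuda, Yajima and Tong (2006), hereafter MYT, proposed choosing among such hypotheses by the cross-validated log likelihood (CVLL). Each periodogram ordinate is predicted from a constrained average of its $m$ neighbours, and the constraint that predicts best is selected. They proved consistency for graphs when $f$ is twice continuously differentiable and $m$ is deterministic, growing like a power of the sample size $n$ with exponent between $1/2$ and $3/4$. In their simulations and data analysis, however, $m$ minimizes the CVLL. Their theorems do not cover that procedure.

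The two uses of the criterion have largely been studied apart. For the choice of a spectral bandwidth by cross-validation, see Hurvich (1985), Beltrão and Bloomfield (1987), Robinson (1991) and, for a local version, Hsieh and Hurvich (2026). Eichler (2008) and Yajima and Matsuda (2009) tested constraints on smooth sdms with deterministic bandwidths. Yang (2007) studied when cross-validation with a large validation sample identifies the better of two regression procedures. The lower bounds of Hannak, Jung and Görtz (2014) for time series graphs concern dimension and edge strength, and are built from white noise. We know of no earlier result on the smoothness needed when both the graph and the bandwidth are cross-validated.

Our aim is to determine that smoothness, for the windows and bandwidth ranges of Assumption 4 below. There are two main findings. First, two derivatives can be replaced by Hölder continuity with exponent $1/3$. Secondly, no weaker modulus of continuity will do, not even $t^{1/3}\log\log(1/t)$, unless the true graph is a disjoint union of complete graphs.

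The exponent has a simple heuristic explanation. Add to a smooth sdm an oscillation of amplitude $A$ and period $2\pi/J$ that preserves the graph. Cross-validation does not resolve it if $nA^2$ is small compared with $J$, and then keeps $m$ of order $n^{4/5}$. Since the constraint is nonlinear in $f$, averaging over the oscillation creates a false partial coherence of order $A^2$. A false edge therefore gains about $nA^4$ and costs about $n/m\asymp n^{1/5}$. The critical case is $A\asymp n^{-1/5}$ and $J\asymp n^{3/5}$, that is, $A\asymp J^{-1/3}$.

The harder task is to show that nothing worse can happen. The total estimation loss may be of order $n^{3/5}$, while the graph is decided at order $n^{1/5}$. Optimality of the bandwidth up to a factor $1+o(1)$ is thus too coarse. We instead bound the bias left by the selected bandwidth at every finer scale, by averaging the inequalities that express its minimality. The positivity behind this step is related to the kernel condition $\int u^2<2u(0)$ of Stone (1984). Gaps in a series expansion were used to mislead a data-driven smoothing rule by Szabó, van der Vaart and van Zanten (2015), and our counterexample shares that device.

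Section 2 defines the procedure and Section 3 states its asymptotic properties. Section 4 gives examples. Section 5 contains the counterexample and the threshold for graphs, and Section 6 notes the limits of the results. Lemmas and proofs are in Sections 7 and 8.

## 2. The CVLL criterion with a cross-validated bandwidth

Let $\mathcal H$ be the real vector space of Hermitian $r\times r$ matrices, with inner product $\langle x,z\rangle=\operatorname{tr}(xz)$, and let $\mathcal P$ be its positive definite cone. We write $|\cdot|$ for the Frobenius norm. For $j\in\mathbb Z_n$, the integers modulo $n$, put
$$\lambda_j=2\pi j/n,\qquad W_j=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-i\lambda_jt},\qquad I_j=W_jW_j^* .$$

**Definition 1 (Model).** A model is a linear subspace $L\subset\mathcal H$ that meets $\mathcal P$ and is closed under entrywise complex conjugation. It is *correct* if $f(\lambda)^{-1}\in L$ for all $\lambda$. It is *flat* if $\{x\in\mathcal P:x^{-1}\in L\}$ is convex.

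Let $\pi_L$ be the orthogonal projection onto $L$. For $x\in\mathcal P$, the strictly concave function $K\mapsto\log\det K-\langle x,K\rangle$ has a unique maximizer $K_L(x)$ in $L\cap\mathcal P$. Its inverse $G_L(x)$ is characterized by
$$G_L(x)^{-1}\in L,\qquad \pi_LG_L(x)=\pi_Lx. \tag{1}$$
For a window $u$ and an even integer $m$, the leave-one-out smoother is
$$(T_mv)_j=\sum_{k\ne0}w_kv_{j+k},\qquad w_k=u(k/m)\Big/\sum_{l\ne0}u(l/m).$$
With $\ell_L(x;z)=\log\det G_L(x)+\langle z,K_L(x)\rangle$, the criterion of MYT is
$$\operatorname{CVLL}(L,m)=\sum_{j=1}^{[n/2]}\ell_L\big((T_mI)_j;I_j\big).$$
We set it to $+\infty$ if some $(T_mI)_j$ is singular.

**Definition 2 (Automatic CVLL selection).** Let $\mathcal S$ be a finite set of models and $\mathcal M_n$ a set of bandwidths. The *joint rule* minimizes $\operatorname{CVLL}(L,m)$ over $\mathcal S\times\mathcal M_n$. The *two-step rule* first minimizes $\operatorname{CVLL}(\mathcal H,m)$ over $\mathcal M_n$, and then minimizes over $\mathcal S$ at that bandwidth. Ties are broken arbitrarily.

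## 3. Asymptotic properties of automatic CVLL selection

We use the following assumptions.

**Assumption 1.** $\{X_t\}$ is a real, zero-mean, stationary Gaussian process of fixed dimension $r$.

**Assumption 2.** $f(\lambda)\in\mathcal P$ for every $\lambda$.

**Assumption 3($\alpha$).** $|f(\lambda)-f(\mu)|\le B|\lambda-\mu|^\alpha$ for some $B$ and all real $\lambda,\mu$.

**Assumption 4.** The window $u$ is even and continuous on $\mathbb R$, vanishes outside $(-1/2,1/2)$ and has integral one. It is non-increasing and twice continuously differentiable on $[0,1/2]$. The set $\mathcal M_n$ consists of the even integers in $[n^\gamma,n^\beta]$, where $0<\gamma\le2/5$ and $4/5<\beta<1$.

After normalization, the cosine window used by MYT satisfies Assumption 4. So do the triangular and quadratic windows.

Put
$$y_j=\mathrm EI_j,\qquad y^m=T_my,\qquad b^m=y-y^m .$$
Thus $b^m$ is the deterministic bias incurred in predicting the periodogram. The first theorem controls this bias at the selected bandwidth.

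**Theorem 1.** *Suppose that Assumptions 1–4 hold with $\alpha=1/3$. Let $L$ be correct, and let $\hat m$ minimize $\operatorname{CVLL}(L,\cdot)$ over $\mathcal M_n$. Then*
$$\sum_{j\in\mathbb Z_n}|\pi_Lb^{\hat m}_j|^4=O_p(n^{1/5})\qquad\text{and}\qquad\sum_{j\in\mathbb Z_n}|\pi_Lb^{\hat m}_j|^4=o_p(n/\hat m).$$
*If $f$ is not constant, then also $\hat m=O_p(n^{4/5})$.*

Lemma 6 will show that the fourth power of the bias is what competes with the penalty of order $n/m$ paid by a redundant model. This leads to consistency.

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $\alpha=1/3$, and that $\mathcal S$ has a correct member $L_0$ contained in all its correct members. Then each rule of Definition 2 selects $L_0$ with probability tending to one.*

Less smoothness is enough if the model is flat, or if the bandwidth is kept small.

**Proposition 1.** *Suppose that Assumptions 1–4 hold for some $\alpha\in(0,1/3]$, and let $L_0$ be as in Theorem 2.*

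1. *If $L_0$ is flat, each rule selects $L_0$ with probability tending to one.*
2. *For any $L_0$, minimizing $\operatorname{CVLL}(\cdot,m)$ at a deterministic $m\in\mathcal M_n$ with $m=o(n^{4\alpha/(1+4\alpha)})$ selects $L_0$ with probability tending to one.*

The proofs are in Section 8.

## 4. Examples of sdm models

In each case below, (1) gives the estimator used by MYT.

**Example 1 (No constraint).** For $L=\mathcal H$ we have $G_L(x)=x$. This model is always correct.

**Example 2 (Independent subseries).** Let $L$ consist of the block diagonal matrices for a partition of the components. Then $G_L(x)$ is the block diagonal part of $x$, and $L$ is flat.

**Example 3 (Time reversibility).** Let $L$ consist of the real symmetric matrices. Then $G_L(x)=\operatorname{Re}x$, and $L$ is flat.

**Example 4 (Graphical models).** For a graph $E$ on $\{1,\dots,r\}$, let $L_E$ consist of the Hermitian matrices that vanish at all non-adjacent pairs $a\ne b$. Then $G_{L_E}(x)$ agrees with $x$ on the diagonal and on the edges, and its inverse vanishes elsewhere.

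## 5. Application to graphical models

In this section $\mathcal S$ is the set of all graphical models on $r$ vertices, and $\hat E_n$ is the graph selected by either rule. The smallest correct member of $\mathcal S$ corresponds to the partial correlation graph of $f$.

Let $E^*$ be the graph obtained by completing each connected component of $E$. Thus $E=E^*$ exactly when $E$ is a disjoint union of complete graphs, as in Example 2. By a *modulus* we mean a non-zero, continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $f$ has modulus $\omega$ if $|f(\lambda)-f(\mu)|\le C\omega(|\lambda-\mu|)$ for some $C$.

**Theorem 3.** *Suppose that Assumption 4 holds. Let $E\ne E^*$ be a graph with adjacency matrix $\mathrm{Adj}$, and let $\omega$ be a modulus with $\limsup_{t\downarrow0}\omega(t)/t^{1/3}=\infty$. There is a cosine series $q(\lambda)=\sum_kA_k\cos(J_k\lambda)$ with $\sum_k|A_k|\le1$ such that*
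$$f(\lambda)=\big\{(r+1+q(\lambda))\,\mathrm{Id}-\mathrm{Adj}\big\}^{-1} \tag{2}$$
*has modulus $\omega$ and partial correlation graph $E$, while the zero-mean Gaussian process with sdm $f$ satisfies*
$$\limsup_{n\to\infty}\mathrm P(\hat E_n=E^*)=1$$
*for both rules.*

Theorems 2 and 3 and Proposition 1 combine as follows.

**Corollary 1.** *Suppose that Assumptions 1, 2 and 4 hold.*

1. *Let $E\ne E^*$. Then $\mathrm P(\hat E_n=E)\to1$ for every $f$ with graph $E$ and modulus $\omega$ if and only if $\omega(t)=O(t^{1/3})$ as $t\downarrow0$. For the Hölder class with exponent $\alpha\in(0,1]$, the condition is $\alpha\ge1/3$.*
2. *Let $E=E^*$. Then $\mathrm P(\hat E_n=E)\to1$ for every Hölder continuous $f$ with graph $E$.*

**Remark 1.** The process (2) is otherwise well behaved. It is time-reversible, its autocovariances are absolutely summable by Wiener's lemma, and the partial coherence on every true edge is bounded away from zero. A path on three vertices already gives an example.

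**Remark 2.** The failure is caused by cross-validating the bandwidth. Take $\omega(t)=t^{1/3}\log(1/t)$ near zero, so that $f$ is Hölder continuous with every exponent below $1/3$. By Proposition 1, every deterministic $m\asymp n^{s}$ with $1/2<s<4/7$ selects the graph of this same process consistently.

## 6. Concluding remarks

The threshold concerns the automatic procedure and, as Remark 2 shows, is not a limit on all procedures. Theorem 3 asserts failure along a subsequence only. The proof of Theorem 1 uses the unimodality of the window, its vanishing at the ends, and access to bandwidths of order $n^{2/5}$. We have not determined the threshold for the rectangular window or for narrower bandwidth ranges. Models with an estimated finite-dimensional parameter, such as separable correlations, are also not covered.

## 7. Lemmas

The letters $c,C$ denote positive constants that do not depend on $n$ or on the bandwidths, and $n$ is taken large. For $v:\mathbb Z_n\to\mathcal H$, we write $\|v\|$, $\|v\|_4$ and $\|v\|_\infty$ for the unnormalized $\ell^2$, $\ell^4$ and supremum norms, and $\langle v,v'\rangle=\sum_j\langle v_j,v'_j\rangle$. The unitary Fourier transform $\tilde v(\nu)$, $\nu\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$, is taken coordinatewise.

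Let $(\nabla v)_j=v_{j+1}-v_j$. For $t>0$ define
$$\Lambda_t=(1+t^2\nabla^*\nabla)^{1/2},\qquad \|v\|_{(t)}=\|\Lambda_t^{-1}v\| .$$
The Fourier multiplier of $\Lambda_t$ is comparable to $1+t|\nu|$. Hence $\|v\|_{(t)}$, which is non-increasing in $t$, discounts oscillations on scales finer than $t$. Let $U_t$ be convolution with $t^{-1}u(k/t)$, the term $k=0$ included. Put $\hat u(x)=\int u(s)\cos(xs)\,ds$ and $C_u=\int u^2$.

**Lemma 1.** *We have $|\hat u(x)|\le C(1+|x|)^{-2}$. For $m\in\mathcal M_n$ and $|t-m|\le2$, the multiplier of $U_t$ is $\hat u(t\nu)+O(t^{-2})$, and the multiplier $\psi_m$ of $T_m$ satisfies*
$$\psi_m(\nu)=\hat u(t\nu)+O(t^{-1}),\qquad 1-\psi_m(\nu)\asymp\min(1,m^2\nu^2). \tag{3}$$
*Moreover,*
$$\|T_mv\|+\|U_tv\|+t^{-1}\|v\|\le C\|v\|_{(t)},\qquad \|\nabla T_mv\|_\infty\le Cm^{-1}\|v\|_\infty, \tag{4}$$
$$|\langle v,T_mv'\rangle|\le C\|v\|_{(t)}\|v'\|_{(t)}+Ct^{-1}\|v\|\|v'\|. \tag{5}$$

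*Proof.* The bound on $\hat u$ holds because $u'$ has bounded variation. By Poisson summation, $U_t$ has multiplier $\sum_l\hat u(t(\nu+2\pi l))=\hat u(t\nu)+O(t^{-2})$. Removing the central weight and renormalizing changes this by $O(1/t)$. Replacing $t$ by $m$ also changes it by $O(1/t)$, since $x\hat u'(x)$ is bounded.

For $m|\nu|\le1$ we have $1-\psi_m(\nu)=\sum_kw_k(1-\cos k\nu)\asymp m^2\nu^2$. For $m|\nu|\ge1$, use $\sup_{|x|\ge1}\hat u(x)<1$. This proves (3). Parseval's identity gives (5) and the first bound in (4). The second bound in (4) holds because the weights have total variation $O(1/m)$. ∎

**Lemma 2.** *Let $1\le t\le n^\beta$. Let $(Sv)_j=S_jv_j$, where the linear maps $S_j$ satisfy $|S_j|\le C_0$ and $|S_{j+1}-S_j|\le\delta/t$, with $\delta\le C_0$. Then*
$$\|\Lambda_tSv\|\le C\|\Lambda_tv\|,\qquad\|Sv\|_{(t)}\le C\|v\|_{(t)},\qquad\|\Lambda_t(SU_t-U_tS)v\|\le C\delta\|v\|_{(t)},$$
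*where $C$ depends only on $C_0$, $r$ and $u$.*

*Proof.* The first bound follows from $\|\Lambda_tv\|^2=\|v\|^2+t^2\|\nabla v\|^2$ and the product rule. The second is its dual.

The commutator $P=SU_t-U_tS$ has kernel $t^{-1}u((j-k)/t)(S_j-S_k)$. For $i=0,1,2$, the differences of order $i$ of $t^{-1}u(\cdot/t)$ have $\ell^1$ norm $O(t^{-i})$. On $|j-k|\le t/2+2$, the factor $S_j-S_k$ is $O(\delta)$, its first differences are $O(\delta/t)$, and its mixed second difference is zero. The product rule and Schur's test give
$$t^{i+i'}\|\nabla^iP\nabla^{i'}\|\le C\delta,\qquad i,i'\in\{0,1\}.$$
Now $\Lambda_t=\Lambda_t^{-1}+(t\Lambda_t^{-1}\nabla^*)(t\nabla)$. All these factors commute, and $\Lambda_t^{-1}$ and $t\Lambda_t^{-1}\nabla^*$ are contractions. Hence $\|\Lambda_tP\Lambda_t\|\le C\delta$. ∎

The function $\chi=2\hat u-\hat u^2$ can be negative. The next lemma shows that a suitable average over bandwidths is positive.

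**Lemma 3.** *There are $\theta\in(0,1/2]$ and $c>0$ such that, for all $s>0$ and all $\nu$,*
$$\int_0^s\chi(t\nu)\,t^\theta dt\ge c\int_0^s(1+t|\nu|)^{-2}\,t^\theta dt .$$

*Proof.* Let $\operatorname{sinc}x=\sin x/x$, $\chi_0=2\operatorname{sinc}-\operatorname{sinc}^2$ and $Q_\theta(z)=\int_0^z\chi_0(x)x^\theta dx$. On $[0,\pi]$ we have $\chi_0\ge\operatorname{sinc}\ge0$. For $z\ge\pi$,
$$Q_0(z)\ge2\int_0^{2\pi}\operatorname{sinc}x\,dx-\frac\pi2>1 .$$
Integration by parts shows that $Q_\theta(z')-Q_\theta(z)=O(z^{-1/2})$ for $z'\ge z\ge1$, uniformly in $\theta\in[0,1/2]$. Thus $Q_\theta\to Q_0$ uniformly as $\theta\to0$. For some $\theta\in(0,1/2]$ we therefore have $Q_\theta(z)\ge c\min(z,1)^{1+\theta}$ for all $z>0$.

By Khintchine's representation of a unimodal density, $\hat u(x)=\int\operatorname{sinc}(\sigma x)\,\mu(d\sigma)$, where $\mu(d\sigma)=-2\sigma u'(\sigma)d\sigma$ is a probability measure on $(0,1/2]$. Jensen's inequality gives $\chi(x)\ge\int\chi_0(\sigma x)\,\mu(d\sigma)$. Changing variables,
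$$\int_0^s\chi(t\nu)t^\theta dt\ge c\int\min\{s,(\sigma|\nu|)^{-1}\}^{1+\theta}\mu(d\sigma)\ge c\min(s,|\nu|^{-1})^{1+\theta}.$$
Since $\theta<1$, the integral on the right of the assertion is at most $C\min(s,|\nu|^{-1})^{1+\theta}$. ∎

In Lemmas 4–6, Assumptions 1–4 hold with a fixed $\alpha\in(0,1/3]$. The sdm may vary with $n$, provided that $B$ is fixed and the eigenvalues of $f$ stay in $[B^{-1},B]$. Put
$$\eta=I-y,\qquad\tau=n^{\alpha\min(\gamma,1-\beta)/10}.$$
Uniformly over $\mathcal M_n$,
$$\tau^2=o(n/m),\qquad\tau^4m^{-1/2}\to0,\qquad\tau^2(m/n)^\alpha\to0. \tag{6}$$

We use two standard facts about a polynomial $F$ in a Gaussian vector with covariance matrix $\Gamma$.

- *Hypercontractivity:* $\mathrm E|F|^k\le C(\mathrm EF^2)^{k/2}$, where $C$ depends only on $k$ and the degree (Janson 1997, Chapter 5).
- *Poincaré's inequality:* $\operatorname{var}F\le\|\Gamma\|_{\rm op}\,\mathrm E|\operatorname{grad}F|^2$ (Boucheron, Lugosi and Massart 2013, Theorem 3.20).

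**Lemma 4.**

1. *$|y_j-y_k|\le B|\lambda_j-\lambda_k|^\alpha$, $|y_j-f(\lambda_j)|\le Cn^{-\alpha}$ and $\|b^m\|_\infty\le C(m/n)^\alpha$. If $L$ is correct, then $|y_j-G_L(y_j)|\le Cn^{-2\alpha}$.*
2. *The cross-covariance operator of $\eta_j$ and $\eta_k$ is the sum of three parts. The first is $\Delta\mapsto y_j\Delta y_j$ and occurs only if $k=j$. The second is bounded and occurs only if $k=-j$. The third, $\Sigma'_{jk}$, satisfies $\sum_k|\Sigma'_{jk}|\le Cn^{-2\alpha}$.*
3. *For any deterministic collection of $O(n^2)$ functions $v$, with probability tending to one every member satisfies*
$$|\langle v,\eta\rangle|\le\tau\|v\|. \tag{7}$$

*Proof.* The functions $\varphi_j(\mu)=(2\pi n)^{-1/2}\sum_{t=1}^ne^{it(\mu-\lambda_j)}$ are orthonormal on $[-\pi,\pi]$, and $|\varphi_j|^2$ is the Fejér kernel centred at $\lambda_j$. We have $C_{jk}:=\mathrm EW_jW_k^*=\int\varphi_j\bar\varphi_kf$ and $C_{jj}=y_j$. Bessel's inequality and $2\alpha<1$ give
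$$\sum_{k\ne j}|C_{jk}|^2\le\int|\varphi_j|^2|f-y_j|^2\le\int|\varphi_j|^2|f-f(\lambda_j)|^2\le Cn^{-2\alpha}. \tag{8}$$
The first three bounds in part 1 follow from this and from the convolution form of $y$. For the last, the smooth map $x\mapsto x-G_L(x)$ vanishes at every $f(\mu)$. Expand it about $y_j$ and integrate against $|\varphi_j|^2$. The linear term drops out, and (8) bounds the remainder.

Since $W_{-k}=\bar W_k$, Isserlis' formula gives
$$\operatorname{cov}(\langle\Delta,I_j\rangle,\langle\Delta',I_k\rangle)=\operatorname{tr}(\Delta C_{jk}\Delta'C_{kj})+\operatorname{tr}(\Delta C_{j,-k}\bar\Delta'C_{-k,j}).$$
With (8), this proves part 2. It follows that $\operatorname{var}\langle v,\eta\rangle\le C\|v\|^2$. Hypercontractivity, Markov's inequality and a union bound prove part 3. ∎

We next record some calculus. By the implicit function theorem, $K_L$ is smooth, and it depends on $x$ only through $\pi_Lx$. Let $H_L(x)=-K_L'(x)$. Differentiating (1) shows that $H_L(x)$ is self-adjoint, zero on $L^\perp$ and positive definite on $L$, with
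$$H_L(x)\{G_L(x)DG_L(x)\}=D,\qquad D\in L. \tag{9}$$
The first two derivatives of $x\mapsto\ell_L(x;z)$ in the direction $\Delta$ are
$$-\langle z-x,H_L(x)\Delta\rangle\qquad\text{and}\qquad\langle\Delta,H_L(x)\Delta\rangle-\langle z-x,H_L'(x)[\Delta]\Delta\rangle. \tag{10}$$
In particular, on compact convex subsets of $\mathcal P$,
$$\ell_L(x;z)-\ell_L(z;z)\asymp|\pi_L(z-x)|^2. \tag{11}$$
Define the deterministic quantities
$$R_L(m)=\sum_{j\in\mathbb Z_n}\ell_L(y^m_j;y_j),\qquad v_{L,m}=K_L(y^m)-T_m\{H_L(y^m)b^m\}.$$

**Lemma 5.** *For each model $L$, on events of probability tending to one, and uniformly in $m\in\mathcal M_n$,*
$$2\operatorname{CVLL}(L,m)=R_L(m)+\langle v_{L,m},\eta\rangle+\kappa_{L,m}\,n/m, \tag{12}$$
*where $\kappa_{L,m}=O(1)$. If $L$ is correct, then $\kappa_{L,m}=\tfrac12C_u\dim L+o(1)$.*

*Proof.* Put $\xi=T_m\eta$. By (7) we may assume that $\|\eta\|_\infty\le C\tau$ and $\|\xi\|_\infty\le C\tau m^{-1/2}$ for all $m$. All the smoothed periodograms then lie in a fixed compact convex subset of $\mathcal P$. The summands of the CVLL at $j$ and $-j$ are equal, so twice the CVLL is the sum over $\mathbb Z_n$ plus $O(\tau)$.

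Write $H_j=H_L(y_j^m)$ and $H_j'=H_L'(y_j^m)$. Taylor's formula and (10) give
$$2\operatorname{CVLL}(L,m)=R_L(m)+\langle v_{L,m},\eta\rangle-F_1+\tfrac12F_2-\tfrac12F_3+o(n/m),$$
where
$$F_1=\sum_j\langle\eta_j,H_j\xi_j\rangle,\qquad F_2=\sum_j\langle\xi_j,H_j\xi_j\rangle,\qquad F_3=\sum_j\langle\eta_j,H'_j[\xi_j]\xi_j\rangle .$$
Indeed, the omitted terms are $O(\tau+\|b^m\|_\infty n\tau^2/m+n\tau^4m^{-3/2})$, which is $o(n/m)$ by (6).

*Means.* Apply Lemma 4(2), noting that $w_k=O(1/m)$. In $\mathrm EF_1$ the first part of the covariance is absent, because the central weight is omitted. The second part contributes $O(1)$ to $\mathrm EF_1$ and $\mathrm EF_2$, since a congruence $2j\equiv k$ has at most two solutions $j$. The third contributes $O(n^{1-2\alpha}/m)$ to each.

Thus $\mathrm EF_1=o(n/m)$ and $\mathrm EF_2=O(n/m)$. If $L$ is correct, (9) shows that $\Delta\mapsto H_L(f)(f\Delta f)$ is a projection onto $L$, so its trace is $\dim L$. As $m\sum_kw_k^2\to C_u$, we obtain $\mathrm EF_2=(C_u\dim L+o(1))n/m$.

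For $F_3$, let $X$ be the stacked data vector. Its covariance matrix $\Gamma$ has bounded operator norm. Since $\sum_j|W_j|^2=|X|^2/(2\pi)$, the functional $\langle v,I\rangle$ is a quadratic form in $X$ with operator norm at most $C\|v\|_\infty$. Its rank is at most $2r$ if $v$ is supported at one point. The mixed third moment of three centred forms with symmetric matrices $M_1,M_2,M_3$ is $8\operatorname{tr}(M_1\Gamma M_2\Gamma M_3\Gamma)$. Each summand of $F_3$ therefore has mean $O(m^{-2})$, and $\mathrm EF_3=o(n/m)$.

*Fluctuations.* Let $\partial_jF_i$ be the formal derivative with respect to $\eta_j$. For example, $\partial_jF_1=H_j\xi_j+(T_m(H\eta))_j$. The coordinates of $\xi_j$ and $(T_m(H\eta))_j$ are linear functionals of $\eta$ with coefficient norm $O(m^{-1/2})$. Every term of $\partial_jF_2$ and $\partial_jF_3$ contains a factor $\xi$. Hypercontractivity and Hölder's inequality therefore give $\mathrm E|\partial_jF_i|^4\le Cm^{-2}$ for $i=1,2,3$.

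Poincaré's inequality now yields
$$\operatorname{var}F_i\le C\sum_j\mathrm E\big(|\partial_jF_i|^2|W_j|^2\big)\le Cn/m .$$
By hypercontractivity and a union bound, $|F_i-\mathrm EF_i|\le\tau(n/m)^{1/2}=o(n/m)$ for all $m$, with probability tending to one. ∎

From now on we work on an event of probability tending to one on which (12) holds for the finitely many models in question. We also require (7) on this event for all the functions $v_{L,m}$, $v_{L,m}-v_{L',m'}$ and $v_{L,m}-K_L(y)$. All estimates then hold simultaneously in the bandwidths, so data-dependent values may be substituted.

**Lemma 6.** *Let $L_0$ be correct, and write $\pi_0=\pi_{L_0}$. With probability tending to one, the following hold for all $m\in\mathcal M_n$.*

1. *If $f$ is fixed, or converges uniformly, and $L$ is incorrect for the limit, then $\operatorname{CVLL}(L,m)>\operatorname{CVLL}(L_0,m)$.*
2. *If $L\supsetneq L_0$, then*
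$$\operatorname{CVLL}(L,m)-\operatorname{CVLL}(L_0,m)\ge c\,n/m-C\big(\|\pi_0b^m\|_4^4+n^{1-4\alpha}\big).$$
3. *If $L\supsetneq L_0$ and $L_0$ is flat, this difference is at least $c\,n/m$.*

*Proof.* For part 1, let $f_0$ be the limit. Uniformly in $m$, $R_L(m)/n$ tends to the average of $\ell_L(f_0;f_0)$ over frequency. We have $\ell_L(x;x)\ge\log\det x+r$, with equality exactly when $x^{-1}\in L$. The other terms of (12) are $o(n)$, and the assertion follows.

For part 2, fix $j$ and suppress it. Use the subscript $0$ for $L_0$, and put
$$g=G_0(y^m),\quad N=K_L(y^m)-K_0(y^m),\quad D=K_0(y)-K_0(y^m),\quad\zeta=|\pi_0b^m|^2+n^{-2\alpha}.$$
Then $D\in L_0$ and $|D|\le C|\pi_0b^m|=o(1)$. By Lemma 4(1),
$$y-g=-gDg+O(\zeta). \tag{13}$$
Also $G_L(y^m)-g=-gNg+O(|N|^2)$, and the left side is orthogonal to $L_0$ by (1). Hence
$$\langle gDg,N\rangle=\langle D,gNg\rangle=O(|D||N|^2).$$
The function $K\mapsto-\log\det K+\langle g,K\rangle$ is strongly convex on compact convex sets and is minimized at $K_0(y^m)$. Therefore
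$$\ell_L(y^m;y)-\ell_0(y^m;y)\ge c|N|^2+\langle y-g,N\rangle\ge\tfrac c2|N|^2-C\zeta^2. \tag{14}$$

Next write $b^m=(y-g)+(g-y^m)$, and evaluate $H_L$ and $H_0$ at $y^m$. By (1), $H_0(g-y^m)=0$ and $H_L(g-y^m)=H_L(g-G_L(y^m))=O(|N|)$. By (9), $H_0(gDg)=D$ and $H_L(gDg)=D+O(|D||N|)$. With (13), this gives $|(H_L-H_0)b^m|\le C(|N|+\zeta)$.

Thus $\|v_{L,m}-v_{L_0,m}\|\le C(\|N\|+\|\zeta\|)$. By (7), the difference of the linear terms in (12) is at most $\frac c4\|N\|^2+\|\zeta\|^2+C\tau^2$ in absolute value. Sum (14) over $j$ and apply (12) and (6).

For part 3, convexity puts the whole segment from $y_j^m$ to $y_j$ in $\{x:x^{-1}\in L_0\}$. On that set $K_L(x)=K_0(x)=x^{-1}$. Hence $R_L(m)=R_{L_0}(m)$ and $v_{L,m}=v_{L_0,m}$, and only the last terms of (12) differ. ∎

## 8. Proofs of theorems

**Proof of Theorem 1.** Write $\pi=\pi_L$ and $p=\pi b^{\hat m}$. Let $m_*$ be the least even integer not below $n^{2/5}$.

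*Step 1: a global bound.* By (11), $R_L(m)-\sum_j\ell_L(y_j;y_j)\asymp\|\pi b^m\|^2$. Also $\|v_{L,m}-K_L(y)\|\le C\|\pi b^m\|$. Thus (12), (7) and the minimality of $\hat m$ give
$$\|p\|^2\le C\min_{m\in\mathcal M_n}\big(\|\pi b^m\|^2+n/m\big)\le Cn^{3/5}. \tag{15}$$
The last bound comes from $m=m_*$ and $\|b^m\|^2\le Cn(m/n)^{2/3}$.

*Step 2: comparison with one smaller bandwidth.* Let $\delta\in(0,1/2)$ be a constant, to be fixed in Step 3. The constants $C$ in this step do not depend on it. Suppose that $m_*\le t\le\delta\hat m$, and let $m$ be the least even integer not below $t$. Put
$$d=\pi(y^m-y^{\hat m})=p-\pi b^m .$$
Both $\tilde d$ and $\tilde p$ vanish at $\nu=0$. Elsewhere,
$$\tilde d=\Big\{\psi_m-\frac{(1-\psi_m)\psi_{\hat m}}{1-\psi_{\hat m}}\Big\}\tilde p .$$
By (3), the fraction is at most $C\delta^2(1+t|\nu|)^{-2}+C/t$ in absolute value. To check this, treat $|\nu|\le1/\hat m$, $1/\hat m<|\nu|\le1/m$ and $|\nu|>1/m$ separately. Consequently
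$$d=U_tp+e_1+e_2,\qquad\|\Lambda_te_1\|\le C\delta\|p\|_{(t)},\qquad\|e_2\|\le C\|p\|/t. \tag{16}$$
In particular, $\|d\|\le C\|p\|_{(t)}$ by (4).

Let $S_j$ be the positive square root of $H_L(y_j^{\hat m})$ on $L$, and put $h=Sp$. Neither depends on $t$. By (4), the increments of $S$ and $S^{-1}$ are at most $C/\hat m\le C\delta/t$. Lemma 2 gives $\|h\|_{(t)}\asymp\|p\|_{(t)}$. It also turns (16) into
$$Sd=U_th+e_1'+e_2',\qquad\|\Lambda_te_1'\|\le C\delta\|h\|_{(t)},\qquad\|e_2'\|\le C\|p\|/t. \tag{17}$$

Expand $\ell_L(\cdot\,;y_j)$ about $y_j^{\hat m}$ using (10). The matrices $y_j$, $y_j^m$ and $y_j^{\hat m}$ differ by $o(1)$ uniformly, so
$$R_L(\hat m)-R_L(m)=\langle h,Sd\rangle-\tfrac12\|Sd\|^2+o(1)\|d\|^2 .$$
Substitute (17), and use $|\langle h,e_1'\rangle|\le\|h\|_{(t)}\|\Lambda_te_1'\|$, Lemma 1 and $\|p\|^2\le n$. We obtain
$$R_L(\hat m)-R_L(m)\ge\tfrac12\sum_\nu\chi(t\nu)|\tilde h(\nu)|^2-C\delta\|h\|_{(t)}^2-Cn/t .$$

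For the linear terms of (12), inequality (4) and Lemma 2 give
$$\|v_{L,\hat m}-v_{L,m}\|\le C\|d\|+\|T_{\hat m}\{H_L(y^{\hat m})p\}\|+\|T_m\{H_L(y^m)(p-d)\}\|\le C\|h\|_{(t)} .$$
By (7), their contribution is at most $\delta\|h\|_{(t)}^2+C\tau^2/\delta$ in absolute value, and $\tau^2/\delta=o(n/t)$. Since $\operatorname{CVLL}(L,\hat m)\le\operatorname{CVLL}(L,m)$, we conclude that
$$\sum_\nu\chi(t\nu)|\tilde h(\nu)|^2\le C\delta\|h\|_{(t)}^2+Cn/t. \tag{18}$$
For $t<m_*$, (18) follows directly from (15). It therefore holds for all $0<t\le\delta\hat m$.

*Step 3: averaging over bandwidths.* Let $s\le\delta\hat m$. Multiply (18) by $t^\theta$ and integrate over $(0,s]$. Lemma 3 gives
$$(c-C\delta)\int_0^s\|h\|_{(t)}^2\,t^\theta dt\le Cns^\theta .$$
Fix $\delta$ so that $C\delta\le c/2$. Since $\|h\|_{(t)}$ is non-increasing, $\|h\|_{(s)}^2\le Cn/s$. Monotonicity extends this to $s\le\hat m$ with a larger constant. By Lemma 2,
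$$\|p\|_{(s)}^2\le Cn/s,\qquad1\le s\le\hat m. \tag{19}$$

*Step 4: the fourth power.* Lemma 4(1) gives $|p_j-p_k|\le2B|\lambda_j-\lambda_k|^{1/3}$ and $\|p\|_\infty\le C(\hat m/n)^{1/3}$. If $\hat m\le m_*$, then $\|p\|_4^4\le\|p\|_\infty^2\|p\|^2\le Cn^{1/5}$ by (15).

Otherwise let $s_i=2^im_*$, choose $l$ with $s_l\le\hat m<2s_l$, and write
$$p=(p-T_{s_0}p)+\sum_{i=0}^{l-1}(T_{s_i}-T_{s_{i+1}})p+T_{s_l}p .$$
A term at scale $s_i$ has supremum norm at most $C(s_i/n)^{1/3}$. By (15), (19) and (4), its squared $\ell^2$ norm is at most $Cn/s_i$. The fourth power of its $\ell^4$ norm is therefore at most $C(n/s_i)^{1/3}\le C2^{-i/3}n^{1/5}$. Summing the $\ell^4$ norms gives
$$\|p\|_4^4\le Cn^{1/5}. \tag{20}$$

*Step 5: the size of $\hat m$.* Let $\phi_k$ be the Fourier coefficients of $\pi_L f$, and let $\Phi=\sum_kk^4|\phi_k|^2\in[0,\infty]$. For each fixed $k$, the transform of $\pi_L y$ at $\nu=\lambda_k$, divided by $n^{1/2}$, tends to $\phi_k$. Apply (19) with $s=\hat m$, keep only the frequencies with $|k|\le k_0$, and use (3). For large $n$,
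$$(n/\hat m)^5\ge c\,n\sum_{|k|\le k_0}k^4|\phi_k|^2, \tag{21}$$
where $c$ does not depend on $k_0$. Since $f=G_L(f)$ is determined by $\pi_L f$, a non-constant $f$ has $\Phi>0$. Then (21) gives $\hat m=O(n^{4/5})$.

It remains to prove that $\|p\|_4^4=o(n/\hat m)$. There are three cases.

- If $\Phi=\infty$, then (21) gives $n^{1/5}=o(n/\hat m)$, and (20) suffices.
- If $0<\Phi<\infty$, then $\sum_k|k||\phi_k|<\infty$, so $\pi_L f$ is Lipschitz and $\|\pi b^m\|_\infty\le Cm/n$. Taking $m\asymp n^{2/3}$ in (15) gives $\|p\|^2\le Cn^{1/3}$. Hence $\|p\|_4^4\le C(\hat m/n)^2n^{1/3}=O(n^{-1/15})$.
- If $\Phi=0$, then $p=0$. ∎

**Proof of Theorem 2.** By Lemma 6(1), with probability tending to one neither rule selects an incorrect model. For either rule, the selected bandwidth $\hat m$ then minimizes $\operatorname{CVLL}(L,\cdot)$ for some correct $L\in\mathcal S\cup\{\mathcal H\}$. There are finitely many such $L$, and each contains $L_0$. Theorem 1 therefore gives $\|\pi_0b^{\hat m}\|_4^4=o_p(n/\hat m)$. Since $n^{1-4\alpha}\to0$ for $\alpha=1/3$, Lemma 6(2) shows that $L_0$ beats every larger model at $\hat m$, with probability tending to one. ∎

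**Proof of Proposition 1.** Part 1 follows from Lemma 6(1) and (3). Part 2 follows from Lemma 6(1) and (2), because $\|\pi_0b^m\|_4^4+n^{1-4\alpha}\le Cn(m/n)^{4\alpha}=o(n/m)$. ∎

**Proof of Theorem 3.** If $|q|\le1$, the sdm (2) has eigenvalues in $[1/(2r+1),1]$ and graph $E$, and it is a Lipschitz function of $q$. Its Neumann series shows that its $(a,b)$ element is bounded below by a positive constant whenever $a$ and $b$ lie in the same component of $E$.

We first treat a single oscillation. Let $f_0$ be given by (2), with $q$ a cosine polynomial and $|q|<1$.

*Claim. There are $a_0,\rho>0$ with the following property. Suppose that $A=a_0n^{-1/5}$ and that $J$ is an integer with $nA^2/J\to\rho$. Then, under the sdm*
$$f_n=\{f_0^{-1}+A\cos(J\lambda)\,\mathrm{Id}\}^{-1},$$
*both rules select $E^*$ with probability tending to one.*

Since $AJ^{1/3}$ is bounded, Lemmas 4–6 apply to $f_n$ with $\alpha=1/3$. We take $\rho\le1$. Below, $c$ and $C$ depend on $f_0$ and $u$ but not on $a_0$ or $\rho$. The $o(\cdot)$ terms may depend on all four.

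Expanding the inverse,
$$f_n=g-A\cos(J\lambda)f_0^2+\tfrac12A^2\cos(2J\lambda)f_0^3+O(A^3),\qquad g=f_0+\tfrac12A^2f_0^3 .$$
The Fejér multiplier $(1-|k|/n)_+$ is $n^{-1}$-Lipschitz, and $f_0$ is smooth. At the Fourier frequencies we therefore have $y=g+z+e$, where
$$z=-(1-J/n)A\cos(J\lambda)f_0^2+\tfrac12(1-2J/n)A^2\cos(2J\lambda)f_0^3$$
and $\|e\|=O(n^{1/2}A^3+n^{-1/2})=o(1)$.

We have $\|z\|_\infty\le CA$, and the part of $\tilde z$ with $|\nu|\le\pi J/n$ has norm $o(1)$. Hence
$$\|z\|_{(m)}^2\le\frac{CnA^2}{(1+mJ/n)^2}+o(1)\le C\rho\,\frac nm. \tag{22}$$
Moreover, if $v$ is sampled from a periodic function with bounded $C^2$ norm, the decay of its Fourier coefficients gives
$$|\langle z,v\rangle|=O(nAJ^{-2})=o(1). \tag{23}$$

Let $L\supset L_E$, and put
$$D=D_{L,m}=K_L(y^m)-g^{-1},\qquad Z=\sum_{j\in\mathbb Z_n}\{\log\det g_j+\langle I_j,g_j^{-1}\rangle\}.$$
The variable $Z$ depends on neither $L$ nor $m$. By (12),
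$$2\operatorname{CVLL}(L,m)-Z=Q+\langle z+e,D\rangle+\langle v_{L,m}-g^{-1},\eta\rangle+\kappa_{L,m}\,n/m, \tag{24}$$
where
$$Q=\sum_j\{\langle g_j,D_j\rangle-\log\det(\mathrm{Id}+g_jD_j)\}\asymp\|D\|^2 .$$

To bound $\langle z,D\rangle$, let $H=H_L(T_mg)$ and write
$$D=\{K_L(T_mg)-g^{-1}\}-HT_m(z+e)+O(|T_m(z+e)|^2).$$
The function in braces has bounded $C^2$ norm, because $T_mg$ is an average of translates of $g$. Thus (23) applies to it. By (4), (5), Lemma 2 and (22),
$$|\langle z,D\rangle|\le o(1)+C\big\{\|z\|_{(m)}^2+\|z\|^2/m+\|z\|_{(m)}\|e\|+A\|e\|^2\big\}\le(C\rho+o(1))\,n/m .$$
Also $|\langle e,D\rangle|\le o(1)\|D\|$.

For the random term, write $b^m=(g-y^m)+z+e$. By (1),
$$|\pi_L(g-y^m)|=|\pi_L(g-G_L(y^m))|\le C|D| .$$
Hence (4), Lemma 2 and (22) give $\|v_{L,m}-g^{-1}\|\le C\{\|D\|+(n/m)^{1/2}\}$. Include the functions $v_{L,m}-g^{-1}$ in the collection for which (7) holds. The random term in (24) is then at most $Q/4+o(n/m)$ in absolute value.

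Fix $\rho$ so small that $C\rho\le C_u/4$ in the bound for $\langle z,D\rangle$. With probability tending to one, for all graphical models $L\supset L_E$ and all $m\in\mathcal M_n$,
$$c\|D_{L,m}\|^2\le2\operatorname{CVLL}(L,m)-Z\le C\big(\|D_{L,m}\|^2+n/m\big). \tag{25}$$

Take $m_1\in\mathcal M_n$ with $m_1\sim n^{4/5}$. The weights are symmetric, so $\|T_{m_1}g-g\|^2\le Cn(m_1/n)^4$. With (4) and (22), this gives $\|D_{\mathcal H,m_1}\|^2\le C\|y^{m_1}-g\|^2\le Cn^{1/5}$. Therefore
$$2\operatorname{CVLL}(\mathcal H,m_1)-Z\le Cn^{1/5}.$$

Now let $E'\supset E$ omit an edge $\{a,b\}$ of $E^*$. The $(a,b)$ element of $K_{L_{E'}}(y^m)$ is zero. That of $g^{-1}=f_0^{-1}-\frac12A^2f_0+O(A^4)$ has absolute value at least $cA^2$. By (25),
$$2\operatorname{CVLL}(L_{E'},m)-Z\ge c\,nA^4=c\,a_0^4\,n^{1/5}\qquad\text{for every }m\in\mathcal M_n .$$
Choose $a_0$ so large that $ca_0^4>C$. Then such a graph $E'$ has, at every bandwidth, a larger CVLL than $\min_m\operatorname{CVLL}(\mathcal H,m)$. Neither rule selects it.

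Graphs that do not contain $E$ are excluded by Lemma 6(1). Graphs that strictly contain $E^*$ are excluded by Lemma 6(3), since $L_{E^*}$ is correct and flat. This proves the Claim.

It remains to assemble a fixed process. Start with $q_0=0$. Given $q_{k-1}$, take the constants $a_0,\rho$ supplied by the Claim. For an integer $J$, put
$$n=\lfloor(\rho J/a_0^2)^{5/3}\rfloor,\qquad A=a_0n^{-1/5}.$$
As $J\to\infty$, we have $nA^2/J\to\rho$ and $AJ^{1/3}=O(1)$. By the hypothesis on $\omega$ and its monotonicity, $J^{1/3}\omega(1/J)$ is unbounded over the integers.

We may thus choose $J=J_k$, with corresponding $n_k>n_{k-1}$ and $A_k$, so that $q_k=q_{k-1}+A_k\cos(J_k\lambda)$ has the following properties.

1. $A_k\le2^{-k}\min\{1,\omega(1/J_k)\}$.
2. Under $q_k$, each rule selects $E^*$ at sample size $n_k$ with probability at least $1-2^{-k}$.
3. For $k\ge2$, the laws of $(X_1,\dots,X_{n_{k-1}})$ under $q_k$ and $q_{k-1}$ are within $2^{-k}$ in total variation.

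Property 3 can be met because a non-degenerate Gaussian law of fixed dimension depends continuously on its covariance matrix.

Let $q=\lim_kq_k$. By property 1 and the concavity of $\omega$, for $t>0$,
$$|q(\lambda+t)-q(\lambda)|\le2\sum_kA_k\min(1,J_kt)\le2\omega(t).$$
Thus (2) has modulus $\omega$. By properties 2 and 3, under this sdm
$$\mathrm P(\hat E_{n_k}=E^*)\ge1-2^{-k}-\sum_{i>k}2^{-i}=1-2^{1-k},$$
which tends to one. ∎
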